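\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Ex}{\mathbb{E}}

\title{\sc Closing Random Sets of Elementary Triplets:\\ Completeness on Average and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implication between conditional independences is undecidable and has no finite axiomatization. We show that it behaves very differently on average. Draw about $2^{\alpha n}$ elementary triplets over $n$ variables at random, with $0<\alpha<1$. With high probability, a finite set of rules with at most $s$ antecedents derives all their probabilistic consequences if $\alpha<s/(s+1)$, and no such set does if $\alpha>s/(s+1)$. In particular, Pearl's completeness conjecture holds with high probability below $\alpha=2/3$ and fails above it. The semigraphoid properties still derive almost all the nontrivial consequences up to density about $2^{-\sqrt{2n}}$. We also prove that the graphoid and compositional graphoid closures jump from almost nothing to almost everything at densities $2^{-(1+o(1))\sqrt n}$ and $2^{-(1+o(1))\sqrt{2n}}$, respectively. This answers, for uniformly random inputs, a question of Pe\~na on the average cost of closing a set of elementary triplets.
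\end{abstract}

\section{Introduction}\label{sec:introduction}

In this paper, we ask what follows from a typical set of conditional independences, and how hard it is to find out. Pearl conjectured that the semigraphoid properties derive everything that follows, and that the graphoid properties do so for strictly positive distributions \cite{Pearl}. In the worst case, this fails badly. No finite set of rules is complete \cite{Studeny92}, implication is undecidable \cite{KY,Li}, and even semigraphoid derivations can be exponentially long \cite{Matus02}. The conjecture is known to hold for semigraphoids generated by two triplets \cite{Studeny94}. Pe\~na \cite{Pena} proposed to represent independence models by their elementary triplets. Building that representation, and taking unions in it, requires closing a set of elementary triplets. He left open the average complexity of this step, and whether it is faster on average than closing a set of general triplets. Closure algorithms have been studied experimentally \cite{Baioletti}, but we know of no theorem about the average case.

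We draw each elementary triplet over $n$ variables independently with probability $q$, and prove three kinds of results. First, if about $2^{\alpha n}$ triplets are drawn with $\alpha<1$, then with high probability a finite set of rules derives \emph{all} their probabilistic consequences, in time linear in the input up to a polynomial in $n$. We determine how many antecedents these rules need. For $\alpha<2/3$, Pearl's properties suffice. Second, Pearl's properties derive \emph{almost all} the nontrivial consequences whenever $q\le 2^{-(1+\varepsilon)\sqrt{2n}}$, although this range includes densities at which no algorithm finds all of them with high probability. Third, we locate the phase transitions of the graphoid and compositional graphoid closures, and we show that the semigraphoid closure is on average at most $8n^4$ times larger than its input, for every $q$.

The main difficulty is to build distributions that satisfy exponentially many unrelated independences and violate a prescribed one. We do so with a deterministic splitting theorem, which combines two classical devices: latent classes and additive secret sharing. Its closest antecedent is Studen\'y's criterion for two triplets not to interact \cite[Lemma 4(a)]{Studeny94}. Boege and Kahle \cite{BK} combine independence models placed far apart in the hypercube, but the outcome is an abstract gaussoid and not a distribution. For the random part, we borrow two ideas from bootstrap percolation: looking at the first large droplet \cite{AL}, and merging subcubes, which also leads to a threshold $2^{-\Theta(\sqrt n)}$ in \cite{BB}.

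We proceed as follows. Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:decomposition} shows how closures decompose into blocks. Section \ref{sec:random} applies this to random sets and contains the main results, Theorems \ref{the:exact}--\ref{the:thresholds}. Section \ref{sec:discussion} states what remains open.

\section{Preliminaries}\label{sec:preliminaries}

We mostly follow the notation of \cite{Pena}. The set $V$ consists of $n$ random variables, whose domains are finite but otherwise arbitrary. Juxtaposition denotes union, and logarithms are binary. A triplet $I\ci J|K$ consists of disjoint subsets of $V$ with $I,J\neq\emptyset$. It dominates $I'\ci J'|K'$ when $I'\subseteq I$, $J'\subseteq J$ and $K\subseteq K'\subseteq IJK\setminus I'J'$. We identify $I\ci J|K$ with $J\ci I|K$. Thus, there are $N=\binom n2 2^{n-2}$ elementary triplets $i\ci j|K$. We call $ij$ the \emph{pair}, $K$ the \emph{bottom} and $ijK$ the \emph{top} of such a triplet, and view it as the square $[K,ijK]$ in the hypercube of subsets of $V$.

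For a set $\E$ of elementary triplets, $\cl_t(\E)$ denotes its closure under the first $t$ of the following properties:
\begin{itemize}
\item[(ci1)] $i\ci j|kL,\ i\ci k|L\ \Rightarrow\ i\ci k|jL,\ i\ci j|L$.
\item[(ci2)] $i\ci j|kL,\ i\ci k|jL\ \Rightarrow\ i\ci j|L,\ i\ci k|L$.
\item[(ci3)] $i\ci j|L,\ i\ci k|L\ \Rightarrow\ i\ci j|kL,\ i\ci k|jL$.
\end{itemize}
For a set $\M$ of triplets, let $e(\M)$ be the set of elementary triplets dominated by a member of $\M$. A triplet is in the semigraphoid/graphoid/compositional graphoid closure $\M^*$ of $\M$ if and only if all the elementary triplets that it dominates are in $\cl_t(e(\M))$, with $t=1/2/3$. See \cite[Proposition 1]{Matus92} and \cite[Lemmas 1 and 2]{Pena}. So we may use decomposition, weak union and contraction to derive members of $\cl_1$, intersection as well for $\cl_2$, and composition as well for $\cl_3$.

Let $\cl_p(\E)$ be the set of elementary triplets that hold in every distribution satisfying $\E$. Define $\cl_+(\E)$ likewise for strictly positive distributions. Then $\cl_1\subseteq\cl_p\subseteq\cl_+$ and $\cl_2\subseteq\cl_+$. Taking a product of counterexamples shows that $\cl_p(\E)$ is exactly the set of elementary independences of some distribution \cite[Lemma 1]{Studeny94}. The same goes for $\cl_+(\E)$ and a strictly positive distribution. Pearl's conjecture thus says that $\cl_p=\cl_1$ and $\cl_+=\cl_2$.

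For a nonempty set $\C$ of elementary triplets, its \emph{base} $A(\C)$ is the intersection of their bottoms, $U(\C)$ is the union of their tops, and $D(\C)=U(\C)\setminus A(\C)$. The \emph{hull} of $\C$ is the subcube $[A(\C),U(\C)]$. A triplet lies in the hull if its square does.

For $\emptyset\ne B\subseteq V$, let $p_B(x)=2^{-n}(1+\frac12\prod_{v\in B}x_v)$ for $x\in\{-1,1\}^V$. This distribution is strictly positive, its marginal on any set not containing $B$ is uniform, and each variable outside $B$ is independent of the rest. Hence
\begin{equation}\label{eq:parity}
i\ci j|K \text{ fails in } p_B \text{ if and only if } ij\subseteq B\subseteq ijK .
\end{equation}

\section{Decomposition}\label{sec:decomposition}

This section is deterministic, and all its triplets are elementary. Given $\emptyset\neq A\subseteq V$, we say that $i\ci j|K$ is \emph{above} $A$ if $A\subseteq K$, that it \emph{avoids} $A$ if $A\not\subseteq ijK$, and that it \emph{crosses} $A$ otherwise.

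\begin{theorem}\label{the:split}
Let $\cl$ be $\cl_p$ or $\cl_+$. If every triplet in $\E_0$ avoids $A$ and every triplet in $\E_1$ is above $A$, then $\cl(\E_0\cup\E_1)=\cl(\E_0)\cup\cl(\E_1)$. More precisely, every member of $\cl(\E_0\cup\E_1)$ either avoids $A$ and is in $\cl(\E_0)$, or is above $A$ and is in $\cl(\E_1)$.
\end{theorem}

\begin{proof}
Let $X=(X_v)_{v\in V}$ and $Z$ be jointly distributed, with $Z$ in a finite abelian group. Given $(X,Z)$, draw shares $(S_a)_{a\in A}$ uniformly subject to $\sum_a S_a=Z$. Put $X'_a=(X_a,S_a)$ for $a\in A$, and $X'_v=X_v$ otherwise. This construction has three properties.
\begin{itemize}
\item[(a)] If $(X,Z)$ is strictly positive, then so is $X'$.
\item[(b)] A triplet that avoids $A$ holds for $X'$ if and only if it holds for $X$. Indeed, it involves a proper subset of the shares, and these are independent of each other and of $X$.
\item[(c)] A triplet $i\ci j|K$ above $A$ holds for $X'$ if and only if $X_i\ci X_j|X_KZ$. Indeed, $i,j\notin A$, the value of $X'_K$ determines $(X_K,Z)$, and the shares are independent of $X$ given $Z$.
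\end{itemize}
In each of the following cases, we build a distribution that satisfies $\E_0\cup\E_1$ and violates the triplet $\tau$. When $\cl=\cl_+$, all the distributions are taken strictly positive.

\underline{$\tau$ avoids $A$ and is not in $\cl(\E_0)$}

Let $X\sim p$ satisfy $\E_0$ and violate $\tau$. We want a variable $Z$ given which the $X_v$ are mutually independent. For $\cl_p$, take $Z=X$. For $\cl_+$, let $Q$ be the channel that, independently for each coordinate, resamples it uniformly with probability $\eta>0$. As a linear map on signed measures, $Q$ preserves total mass and tends to the identity as $\eta\ra0$. So $Q^{-1}p$ is a strictly positive distribution for small $\eta$. Draw $Z$ from it, and pass $Z$ through $Q$ to get $X$. Then $X\sim p$, the $X_v$ are independent given $Z$, and $(X,Z)$ is strictly positive. Identify the domain of $Z$ with a cyclic group. By (b) and (c), $X'$ is as required.

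\underline{$\tau$ is above $A$ and is not in $\cl(\E_1)$}

Let $Y$ satisfy $\E_1$ and violate $\tau$, and identify the domain of each $Y_v$ with a cyclic group. Let $Z$ be uniform on the product of these groups and independent of $Y$, and put $X=Y+Z$. Then $X$ is uniform, so $X'$ satisfies $\E_0$ by (b). Given $Z$, the vector $X$ is a translate of $Y$. So $X'$ satisfies $\E_1$ and violates $\tau$ by (c).

\underline{$\tau=i\ci j|K$ crosses $A$}

Let $B=Aij$. Since $A\subseteq ijK$ and $A$ meets $ij$, we have $B\subseteq ijK$ and $|B\setminus A|\le1$. By (\ref{eq:parity}), $\tau$ fails in $p_B$. The triplets in $\E_0$ hold because their tops do not contain $B$. Those in $\E_1$ hold because their pairs are disjoint from $A$, and so are not contained in $B$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $\cl$ be $\cl_p$ or $\cl_+$.
\begin{itemize}
\item[(i)] Every $\tau\in\cl(\C)$ has the pair of some member of $\C$, has its top contained in the top of some member, and lies in the hull of $\C$. In particular, sets with at most one triplet are closed.
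\item[(ii)] For $\tau$ in the hull of $\C$, whether $\tau\in\cl(\C)$ does not change if we delete $A(\C)$ from all the bottoms and replace $V$ with $D(\C)$.
\item[(iii)] Suppose that, for all $t\ge1$, no triplet in $\C_0,\dots,\C_{t-1}$ has a top containing $A(\C_t)$. Then $\cl(\bigcup_t\C_t)=\bigcup_t\cl(\C_t)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first two claims in (i) follow from (\ref{eq:parity}), with $B$ the pair or the top of $\tau$. If $A(\C)\ne\emptyset$, then Theorem \ref{the:split} with $\E_0=\emptyset$ shows that $\tau$ is above $A(\C)$, which gives the third. For (ii), condition a counterexample over $V$ on a suitable value of $A(\C)$ and marginalize it. Conversely, extend a counterexample over $D(\C)$ with independent variables. Claim (iii) follows from Theorem \ref{the:split} by induction.
\end{proof}

Write $\C\ra\C'$ if $A(\C)\subseteq U(\C')$. If this relation has no cycle through two or more sets of a family, then (iii) applies to any topological ordering of the family. In particular, every acyclic set of triplets, however large, is exactly the set of elementary independences of a strictly positive distribution.

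\begin{example}\label{ex:cycle}
The following rule is due to \cite{Studeny92}. Let $m\ge3$ and $\C=\{i\ci j_t|j_{t+1}: t\in\mathbb Z_m\}$. Expanding the conditional mutual informations gives $\sum_t I(i;j_t|j_{t+1})=\sum_t I(i;j_{t+1}|j_t)$. Hence $i\ci j_2|j_1$ is in $\cl_p(\C)\setminus\C$. On distinct members of $\C$, the relation $\ra$ is a directed cycle of length $m$. So every proper subset of $\C$ is closed under $\cl_p$ and $\cl_+$.
\end{example}

We deal with cycles by merging them. Disjoint sets $\C_1,\dots,\C_r$ with $r\ge2$ form a \emph{2-link} if $\C_1\ra\dots\ra\C_r\ra\C_1$. They form a \emph{1-link} if, in addition, $r=2$ and $D(\C_1)\cap D(\C_2)\ne\emptyset$. The latter means exactly that the two hulls share an edge. In any link,
\begin{equation}\label{eq:monotone}
x\in A(\C_u)\text{ and }x\notin D(\C_{u+1})\text{ imply }x\in A(\C_{u+1}),
\end{equation}
with indices modulo $r$. Hence a variable that is in no $D(\C_u)$ is in all the bases or in none, and $D(\bigcup_u\C_u)=\bigcup_uD(\C_u)$.

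Let $c\in\{1,2\}$. A \emph{$c$-cluster} is a single triplet, or the union of a $c$-link of $c$-clusters. By induction, $|D(\C)|\le2|\C|$ for every cluster, and $|D(\C)|\le|\C|+1$ for 1-clusters. Given $\E$, start from its partition into singletons, and merge parts that form a $c$-link until none do, making the choices by any fixed algorithm. We call the final parts the \emph{$c$-blocks} of $\E$.

The relation $\ra$ is acyclic on the 2-blocks. Hence their hulls are disjoint. Moreover, every 2-cluster contained in $\E$ lies within one 2-block. This follows by induction, because the blocks that contain the parts of a link form a closed walk.

\begin{lemma}\label{lem:blocks}
Each of $\cl_p(\E)$ and $\cl_+(\E)$ is the union of the corresponding closures of the 2-blocks of $\E$. Each of $\cl_1(\E)$, $\cl_2(\E)$ and $\cl_3(\E)$ is the union of the corresponding closures of the 1-blocks. In all five cases, the closure of a set lies in its hull.
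\end{lemma}

\begin{proof}
For $\cl_p$ and $\cl_+$, apply Lemma \ref{lem:basic}. In each of ci1--3, the consequents lie in the hull of the antecedents, so closures stay in hulls. Moreover, the squares of the two antecedents share an edge. So they cannot come from the closures of different 1-blocks, and the union of these closures is closed.
\end{proof}

The first half of the next lemma is a special case of the main result in \cite{Studeny94}.

\begin{lemma}\label{lem:two}
If $|\C|\le2$, then $\cl_p(\C)=\cl_1(\C)$ and $\cl_+(\C)=\cl_2(\C)$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:basic} and \ref{lem:blocks}, we may assume that $\C$ has two triplets and that $V$ is the union of their pairs. We only need to consider consequents with one of these pairs.

Let the pairs be $ij$ and $ik$. If exactly one bottom is empty, then ci1 derives all four candidates. If both are empty, then $p_{ijk}$ violates the other two candidates. If neither is empty, then ci2 derives the other two, while three copies of a fair bit violate them.

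Let the pairs be $ij$ and $kl$, with $i\ci j|K$ in $\C$. Consider $i\ci j|K'$ where, say, $K$ and $K'$ differ in $k$. Since single triplets are closed, some strictly positive distribution over $ijk$ satisfies $i\ci j|K\setminus l$ and violates $i\ci j|K'\setminus l$. Adding $l$ as an independent variable gives a counterexample.
\end{proof}

Finally, we count clusters. A $c$-cluster is \emph{$h$-tame} if it is a singleton, or the union of a $c$-link of $c$-clusters with at most $h$ triplets each. Clusters with at most $h$ triplets are $h$-tame. So is the first part with more than $h$ triplets that appears while merging.

\begin{lemma}\label{lem:count}
For $n\ge96$, there are at most $n^{5m}2^{cmh/2}$ $h$-tame $c$-clusters with $m$ triplets and a given base.
\end{lemma}

\begin{proof}
Describe a cluster by its ordered tree of links (at most $16^m$ choices), the pair at each leaf (at most $n^{2m}$ choices), and the base at each node. The tree and the pairs determine the set $D$ of every node. We choose the bases from the root downwards.

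Consider a node with $w$ leaves, a known base, and children $\C_1,\dots,\C_r$. A variable outside the node's set $D$ is in the base of a child if and only if it is in the base of the node. A variable $x\in D$ belongs to $D(\C_u)$ for $b_x\ge1$ of the children, and $\sum_xb_x\le2w$. These children cut the cycle into $b_x$ possibly empty runs. By (\ref{eq:monotone}), a run of length $\ell$ admits $\ell+1$ membership patterns for $x$. These numbers add up to $r$, so $x$ has at most $(r/b_x)^{b_x}$ patterns. We get two bounds on the number of choices at the node.
\begin{itemize}
\item It is at most $r^{cw}$. This is clear for $c=2$. For $c=1$, only the variables in exactly one of $D(\C_1)$ and $D(\C_2)$ give a choice, and there are at most $w$ of them.
\item It is at most $n^{2w}\exp(r)\le(3n^2)^w$, because $(r/b)^b\le n^b\exp(r/n)$.
\end{itemize}

Next, we claim that a subtree with $w$ leaves gives at most $2^{f(w)}$ choices in total, where $f(w)=c(w^2+w-2)/2$. Note that $f(1)=0$. If the children have $w_1,\dots,w_r$ leaves, then by the first bound it suffices that $\sum_uf(w_u)+cw\log r\le f(w)$. Since $w^2-\sum_uw_u^2\ge(r-1)(2w-r)$, this follows from
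\[
2w\log r\le(r-1)(2w-r+2).
\]
As $\log r\le r-1$, it is enough to check this at $w=r$. There, it is immediate for $r=2,3$, and it follows from $2\log r\le r$ for $r\ge4$.

Use the second bound at the root and the claim at its children, for which $\sum_uf(w_u)\le cm(h+1)/2$. The total is at most $(96n^4)^m2^{cmh/2}$.
\end{proof}

\section{Random Closures}\label{sec:random}

From now on, $\E$ contains each elementary triplet independently with probability $q=2^{-\lambda}$, where $\lambda$ may depend on $n$. Its expected size is $qN=2^{n-\lambda+O(\log n)}$. We fix $0<\varepsilon<1$ and let $n\ra\infty$. We write whp for ``with probability tending to one''.

\subsection{Locality}

Let $\lambda\ge\sqrt n$, $h=\lfloor\lambda/c\rfloor$ and $\rho=n^7q^{1/2}=o(1)$. Let $Y_m$ count the $h$-tame $c$-clusters in $\E$ with $m$ triplets and a given base. Lemma \ref{lem:count} gives $n^{2m}\Ex Y_m\le\rho^m$. Hence, for every fixed $s$,
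\begin{align}
\sum_{m>h}n^{2m}\Ex Y_m&\le2\rho^{\lambda/c}=2^{-(1-o(1))\lambda^2/(2c)},\label{eq:big}\\
\sum_{s\le m\le h}n^{2m}\Ex Y_m&=O(n^{14s}q^s).\label{eq:small}
\end{align}
In (\ref{eq:small}), the terms with $m\ge2s$ add up to at most $2\rho^{2s}$. Each remaining term is at most $n^{7m}2^{m^2}q^m$, because a cluster of size $m$ is $m$-tame. The weight $n^{2m}$ bounds the number of ways to delete at most $2m$ variables from a set. So it bounds the number of possible bases of a cluster whose hull contains a given set.

Summing (\ref{eq:big}) over all $2^n$ bases gives the following lemma.

\begin{lemma}\label{lem:global}
If $\lambda\ge(1+\varepsilon)\sqrt{2cn}$, then every $c$-block of $\E$ has at most $h$ triplets with probability $1-2^{-\Omega(\lambda^2)}$.
\end{lemma}

For smaller $\lambda$, large blocks may exist. However, a typical triplet is only affected by the part of the hypercube above it, which has about $2^{n/2}$ vertices.

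\begin{lemma}\label{lem:local}
Let $(\cl,c,\theta)$ be $(\cl_2,1,1)$, $(\cl_3,1,2)$, $(\cl_p,2,2)$ or $(\cl_+,2,2)$, and let $\lambda\ge(1+\varepsilon)\sqrt{\theta n}$. Let $\tau$ be a uniformly random elementary triplet, independent of $\E$. Outside an event of probability $O(q^3)$, $\tau\in\cl(\E)$ implies that $\tau\in\cl(\C)$ for some $c$-cluster $\C\subseteq\E$ with $|\C|\le h$.
\end{lemma}

\begin{proof}
If $\cl=\cl_3$ or $\lambda\ge3\sqrt n$, apply Lemmas \ref{lem:blocks} and \ref{lem:global}. So assume that $\theta=c$ and $\lambda<3\sqrt n$. Choose $0<\delta<1/2$ with $\delta+H(\delta)\le\varepsilon/2$, where $H$ is the binary entropy. The top $T$ of $\tau$ has at least $(1/2-\delta)n$ elements, except with probability $2^{-\Omega(n)}=O(q^3)$. Fix such a $\tau$. Call $S\subseteq V$ \emph{high} if $|T\setminus S|\le\delta n$. There are at most $2^{n-|T|+H(\delta)n}\le2^{(1+\varepsilon)n/2}$ high sets. Let $\E'$ consist of the members of $\E$ with a high top. In this proof, blocks are the $c$-blocks of $\E'$.

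\underline{The blocks are small}

The hull of any cluster in $\E'$ contains a high set. By (\ref{eq:big}), a block with more than $h$ triplets exists with probability at most
\[
2^{(1+\varepsilon)n/2-(1-o(1))\lambda^2/(2c)}=2^{-\Omega(\lambda^2)}=O(q^3).
\]
Assume that there is none.

\underline{The paths are short}

A path is a sequence of distinct blocks $\C_1\ra\dots\ra\C_r$ with $T\subseteq U(\C_1)$. Its weight is $m=\sum_u|\C_u|$. Along the sequence $T,A(\C_1),\dots,A(\C_r)$, step $u$ only deletes elements of $D(\C_u)$. So there are at most $2m$ deletions, and thus at most $n+2m$ insertions.

If some path has weight at least $\delta n/2$, then it has an initial segment with $\delta n/2\le m\le\delta n/2+h\le n$. The bases along this segment are determined by a list of at most $5n$ changes, each consisting of a step and a variable. So there are at most $(n^2+1)^{5n}$ choices for the bases, and at most $2^m$ for the sequence of sizes. Given these, the expected number of sequences of disjoint clusters in $\E$ is at most $n^{-2m}\rho^m$. Hence such a segment exists with probability at most
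\[
2(n^2+1)^{5n}\rho^{\delta n/2}=2^{-\Omega(n\lambda)}=O(q^3).
\]
Assume that there is none. Call a block \emph{reachable} if it is on some path. Then the base of every reachable block is high.

\underline{Only the reachable blocks matter}

Let $\Gamma$ be the family of sets that contain $T$ or the base of a reachable block. If a member of $\E$ has its top in $\Gamma$, then it is in $\E'$ and its block is reachable. So $\E$ is the union of the reachable blocks and of a set $\E_0$ whose tops are outside $\Gamma$.

For $c=2$, apply Lemma \ref{lem:basic}(iii) to $\E_0$ followed by the reachable blocks in topological order. Since no top in $\E_0$ contains $T$, we have $\tau\notin\cl(\E_0)$ by Lemma \ref{lem:basic}(i). The claim follows.

For $c=1$, let $\F$ consist of all the triplets with top outside $\Gamma$, together with $\cl_2(\C)$ for each reachable block $\C$. Since $\E\subseteq\F$ and $T\in\Gamma$, it suffices to show that $\F$ is closed under ci1--2. In these properties, the top of one antecedent contains the tops of both consequents. This settles the case where both antecedents have their tops outside $\Gamma$. Otherwise, one antecedent is in some $\cl_2(\C)$. The other shares an edge with it, so its top contains $A(\C)$, and so it is in $\cl_2(\C')$ for a reachable block $\C'$. The hulls of $\C$ and $\C'$ share an edge. Hence $\C=\C'$, and the consequents are in $\cl_2(\C)$.
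\end{proof}

\subsection{Exact Completeness}

Let $\cl$ be $\cl_p$ or $\cl_+$. Define $\cl^{(s)}(\E)$ as the closure of $\E$ under all the sound rules with at most $s$ elementary antecedents. That is, it is the least $\F\supseteq\E$ such that $\cl(\C)\subseteq\F$ whenever $\C\subseteq\F$ and $|\C|\le s$. By Lemmas \ref{lem:basic} and \ref{lem:blocks}, finitely many rule schemes suffice for this. They do not depend on $n$, and each involves at most $2s$ variables and a common conditioning set. By Lemma \ref{lem:two}, $\cl_p^{(2)}=\cl_1$ and $\cl_+^{(2)}=\cl_2$.

\begin{lemma}\label{lem:copy}
Fix a 2-cluster $\C$ with $m$ triplets and empty base, and let $3\sqrt n\le\lambda\le(1-\varepsilon)n/m$. Whp, some 2-block of $\E$ is a copy of $\C$, obtained by adding a set $L\subseteq V\setminus U(\C)$ to all its bottoms.
\end{lemma}

\begin{proof}
The copies are disjoint. So the number of them in $\E$ is binomial with mean $\mu=\Theta(2^nq^m)\ra\infty$, and it exceeds $\mu/2$ whp. By Lemma \ref{lem:global}, whp every copy in $\E$ that is not a block lies within a block of size between $m+1$ and $h$. By (\ref{eq:small}), the expected number of triplets in such blocks is $O(2^nn^{14(m+1)}q^{m+1})=o(\mu)$. Markov's inequality completes the proof.
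\end{proof}

\begin{theorem}\label{the:exact}
Let $\cl$ be $\cl_p$ or $\cl_+$, and fix $s\ge2$.
\begin{itemize}
\item[(i)] If $\lambda\ge(1+\varepsilon)n/(s+1)$, then $\cl(\E)=\cl^{(s)}(\E)$ whp. Moreover, there is an algorithm that runs in time $n^{O(s)}|\E|$ and returns $\cl(\E)$ whp.
\item[(ii)] If $3\sqrt n\le\lambda\le(1-\varepsilon)n/(s+1)$, then $\cl(\E)\ne\cl^{(s)}(\E)$ whp.
\item[(iii)] If $\lambda$ is a computable integer sequence with $3\sqrt n\le\lambda=o(n)$, then no algorithm returns $\cl_p(\E)$ with probability at least $2/3$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
To prove (i), note that by Lemma \ref{lem:global} and (\ref{eq:small}), a 2-block with more than $s$ triplets exists with probability $o(1)+O(2^nn^{14(s+1)}q^{s+1})=o(1)$. Lemma \ref{lem:blocks} then gives the equality. For each member of $\E$, the algorithm inspects the $n^{O(s)}$ subcubes of dimension at most $2s$ that contain it. In each, it closes the sets of at most $s$ members of $\E$ by looking them up in a fixed finite table, which exists by Lemma \ref{lem:basic}(ii).

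To prove (ii), apply Lemma \ref{lem:copy} to Example \ref{ex:cycle} with $m=s+1$. Whp, a copy $\C$ of it is a block. Let $\F$ be the union of $\C$ and the closures of the other blocks. A subset of $\F$ with at most $s$ triplets splits into pieces that lie in the hulls of distinct blocks. By Lemma \ref{lem:basic}(iii), its closure is the union of the closures of the pieces. The piece in $\C$ is a proper subset of $\C$, and so it is closed. Hence $\cl^{(s)}(\E)\subseteq\F$. As the hulls are disjoint, $\F$ misses the nonempty set $\cl(\C)\setminus\C$.

To prove (iii), recall that it is undecidable whether a list of triplets implies another triplet for all finite-valued random variables \cite[Theorem 3]{Li}. Replacing triplets with the elementary triplets that they dominate, and using Lemmas \ref{lem:basic} and \ref{lem:blocks}, we see that $\cl_p(\C)$ is not computable for 2-clusters $\C$ with empty base. Suppose that some algorithm succeeds as in (iii) for all $n\ge n_0$. Given $\C$, search for an $n\ge n_0$ such that a copy of $\C$ is a block with probability at least $0.9$. This probability is computable, and the search ends by Lemma \ref{lem:copy}. Run the algorithm in parallel on all the inputs that have such a block. From each output, read off the triplets in the hull of the first such block, and delete its base. A correct output yields $\cl_p(\C)$. So we obtain $\cl_p(\C)$ by waiting until one answer has been produced by inputs of total probability above $1/2$. This is a contradiction.
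\end{proof}

Taking $\lambda=(1-\alpha)n$ gives the thresholds $\alpha=s/(s+1)$ announced in the abstract. In particular, for $\alpha<2/3$, the semigraphoid generated by $\E$ is whp the independence model of a distribution, and the graphoid generated by $\E$ is whp that of a strictly positive distribution. For $2/3<\alpha<1$, both statements fail whp.

\subsection{Almost Completeness}

The consequences that Pearl's properties miss are rare, even at densities covered by Theorem \ref{the:exact}(iii).

\begin{theorem}\label{the:almost}
Let $(\cl,\cl')$ be $(\cl_p,\cl_1)$ or $(\cl_+,\cl_2)$. If $\lambda\ge(1+\varepsilon)\sqrt{2n}$, then
\[
\frac{\Ex|\cl(\E)\setminus\cl'(\E)|}{\Ex|\cl(\E)\setminus\E|}=O(n^{42}q)=o(1).
\]
\end{theorem}

\begin{proof}
Let $\tau$ be uniformly random. Outside the exceptional event of Lemma \ref{lem:local}, if $\tau\in\cl(\E)\setminus\cl'(\E)$ then $\tau\in\cl(\C)$ for a cluster $\C\subseteq\E$ with $|\C|\le h$. Moreover, $|\C|\ge3$ by Lemma \ref{lem:two}, and $\tau$ lies in the hull of $\C$. By (\ref{eq:small}), the numerator is thus $O(n^{42}q^3N)$. Every elementary triplet follows from two others by ci1, so the denominator is at least $(1-q)q^2N$.
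\end{proof}

\subsection{Thresholds}

\begin{theorem}\label{the:thresholds}
The closures of $\E$ behave as follows.
\begin{itemize}
\item[(i)] If $\lambda\ge(1+\varepsilon)\sqrt n$, then $\Ex|\cl_2(\E)|=(1+o(1))qN$. If $\lambda\le(1-\varepsilon)\sqrt n$, then $|\cl_2(\E)|=(1-o(1))N$ whp.
\item[(ii)] If $\lambda\ge(1+\varepsilon)\sqrt{2n}$, then $\Ex|\cl_3(\E)|=(1+o(1))qN$, and likewise for $\cl_p$ and $\cl_+$. If $\lambda\le(1-\varepsilon)\sqrt{2n}$, then $|\cl_3(\E)|=N$ whp.
\item[(iii)] If $q\le1/(8n^4)$, then $\Ex|\cl_1(\E)|\le2n^2qN=o(N)$. If $q^2n\ra\infty$, then $\Ex|\cl_1(\E)|=(1-o(1))N$.
\end{itemize}
\end{theorem}

\begin{proof}
\mbox{}

\underline{Sparse cases of (i) and (ii)}

Single triplets are closed. So Lemma \ref{lem:local} and (\ref{eq:small}) with $s=2$ show that a uniformly random triplet is in $\cl(\E)\setminus\E$ with probability $O(n^{28}q^2)=o(q)$.

\underline{Dense cases of (i) and (ii)}

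Let $J'\subseteq J$. In a graphoid,
\begin{equation}\label{eq:down}
i\ci J|Kx\ \text{ and }\ i\ci x|KJ'\ \text{ imply }\ i\ci Jx|K.
\end{equation}
Indeed, weak union and contraction give $i\ci x(J\setminus J')|KJ'$, hence $i\ci x|KJ$, and intersection applies. In a compositional graphoid, moreover,
\begin{equation}\label{eq:up}
i\ci J|K\ \text{ and }\ i\ci x|KJ'\ \text{ imply }\ i\ci Jx|K.
\end{equation}
Indeed, decomposition and contraction give $i\ci x|K$, and composition applies.

Let $d=\lceil\lambda+2\log n\rceil=O(\sqrt n)$. Whp, for all disjoint $i$, $x$, $J$ and $K$ with $|J|\ge d$, the set $\E$ contains $i\ci x|KJ'$ for some $J'\subseteq J$. Indeed, this fails with probability at most $n^23^n\exp(-q2^d)=o(1)$. On this event, any $i\ci J|K$ with $|J|\ge d$ yields $i\ci JK|\emptyset$ by repeated use of (\ref{eq:down}). In a compositional graphoid, it then yields $i\ci V\setminus i|\emptyset$ by (\ref{eq:up}).

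It remains to find such triplets. For each $i$, fix $J=x_0\dots x_{d-1}\subseteq V\setminus i$. Call $K\subseteq V\setminus iJ$ a \emph{seed} for $i$ if, for every $0\le t<d$, the set $\E$ contains
\[
i\ci x_t|Kx_{t+1}\dots x_{d-1}J'\quad\text{for some } J'\subseteq x_0\dots x_{t-1}.
\]
By (\ref{eq:down}) and induction on $t$, a seed yields $i\ci J|K$. For fixed $i$, different pairs $(K,t)$ involve disjoint sets of triplets. So the sets $K$ are seeds independently, each with probability
\[
\prod_{t<d}\big(1-(1-q)^{2^t}\big)\ge\prod_{t<d}\tfrac12\min(1,2^{t-\lambda})\ge2^{-\lambda^2/2-\lambda-d}.
\]
Let $S\subseteq V$ with $|S|\le n-\lambda^2/2-\varepsilon n/4$. At least $2^{n-|S|-d-1}$ sets $K$ contain $S\setminus iJ$. None of them is a seed with probability at most $\exp(-2^{\varepsilon n/4-O(\sqrt n)})$. By a union bound, whp such a seed exists for every $i$ and every such $S$.

In case (i), this covers all $S$ with $|S|\le(1/2+\varepsilon/4)n$. So $\cl_2(\E)$ contains every elementary triplet with a top of at most this size, and these are all but $o(N)$. In case (ii), it covers $S=\emptyset$. So $i\ci V\setminus i|\emptyset$ is derived for every $i$.

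\underline{Proof of (iii)}

Consider the directed graph on the subsets of $V$ with an arc from each $S$ to each $S\setminus x$ with $x\in S$, and an arc from the bottom to the top of each member of $\E$. The triplets whose top can be reached from their bottom are closed under ci1. To see this, note that the antecedents give a walk from $L$ through $ikL$ and $kL$ to $ijkL$. Hence there are walks from $jL$ to $ijkL$ and from $L$ to $ijL$.

Thus, every $\tau\in\cl_1(\E)$ has a simple path from its bottom to its top. This path has $r\ge1$ upward arcs, which come from distinct members of $\E$, and $2r-2$ downward arcs. For $q\le1/(8n^4)$, such a path exists with probability at most
\[
\sum_{r\ge1}2^{3r-2}(n^2/2)^rn^{2r-2}q^r=\frac1{4n^2}\sum_{r\ge1}(4n^4q)^r\le2n^2q.
\]
Finally, $\tau$ follows by ci1 from each of $n-2$ disjoint pairs of antecedents, one for each third variable. So $\tau\notin\cl_1(\E)$ with probability at most $(1-q^2)^{n-2}$.
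\end{proof}

Since $\cl_2\subseteq\cl_+$, Theorems \ref{the:almost} and \ref{the:thresholds}(i) show that the graphoid properties derive on average almost all of $\cl_+(\E)$ at every density outside the window $(1-\varepsilon)\sqrt n<\lambda<(1+\varepsilon)\sqrt{2n}$.

Nothing similar holds for compositional graphoids and regular Gaussian distributions. Suppose that $i$ is not independent of $V\setminus i$ in such a distribution. Then, for each $K\subseteq V\setminus i$, some triplet $i\ci x|K\setminus x$ fails, since otherwise intersection, composition and contraction give $i\ci V\setminus i|\emptyset$. So at least $2^{n-2}$ triplets fail. There are only $2^{O(n^3)}$ regular Gaussian independence models \cite[Remark 3.11]{BK}. By a union bound, $\E$ forces full independence whp as soon as $qN\ge n^6$, which is far below the threshold in (ii).

\subsection{Running Time}

We can now answer the question in \cite{Pena}. An elementary triplet is an antecedent of $O(n)$ instances of ci1--3, and a lookup in a trie takes time $O(n)$. So a worklist algorithm computes $\cl_t(\E)$ in time $O(n^2|\cl_t(\E)|)$, which is within a factor $O(n^2)$ of any algorithm that lists the closure. By Theorem \ref{the:thresholds} and the trivial bound $|\cl_t(\E)|\le N$,
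\[
\sup_{q>0}\frac{\Ex|\cl_t(\E)|}{\Ex|\E|}\quad\text{is}\quad
\begin{cases}
\text{at most }8n^4&\text{for }t=1,\\
2^{(1+o(1))\sqrt n}&\text{for }t=2,\\
2^{(1+o(1))\sqrt{2n}}&\text{for }t=3.
\end{cases}
\]
On the sparse side of the thresholds for $t=2,3$, the expected time is $O(n^2\,\Ex|\E|)$. On the dense side, the time is $O(n^42^n)$. There, the closure in terms of general triplets contains whp every triplet with $|IJK|=\lfloor n/2\rfloor$, and there are more than $3.4^n$ of these. So working with elementary triplets is exponentially faster. The same holds for sparse inputs made of general triplets.

\begin{theorem}\label{the:general}
Let $\M$ consist of $m\ge1$ independent random triplets, each obtained by assigning every variable uniformly to $I$, $J$, $K$ or none of them. If $m=o((8/7)^{n/2})$, then whp $e(\M)$ is closed under all five closures, and $|\M^*|\ge2^{\Omega(n)}|e(\M)|$.
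\end{theorem}

\begin{proof}
Whp, every triplet has $I,J\ne\emptyset$ and $|IJ|\ge n/4$, since each one fails this with probability at most $2(3/4)^n+\exp(-n/8)$. The set $e(\{I\ci J|K\})$ has hull $[K,IJK]$, and consists of all the triplets in this hull with one variable of the pair in $I$ and the other in $J$. So it is closed, by Lemma \ref{lem:basic}(i) and the form of ci1--3.

A given sequence of $r$ such sets is a cycle of $\ra$ with probability $(\operatorname{tr}R^r)^n$. Here, $R$ is the $4\times4$ matrix with all entries $1/4$, except for a zero at the entry from $K$ to none. It has rank two, $\operatorname{tr}R=1$ and $\operatorname{tr}R^2=7/8$, so its nonzero eigenvalues are $1/2\pm\sqrt3/4$. Hence $\operatorname{tr}R^r\le(7/8)^{r/2}$ for $r\ge2$, and the expected number of cycles is at most $\sum_{r\ge2}(m(7/8)^{n/2})^r=o(1)$.

Without cycles, the hulls are disjoint. Then $e(\M)$ is closed under ci1--3, and it is closed under $\cl_p$ and $\cl_+$ by Lemma \ref{lem:basic}(iii). Finally, $I\ci J|K$ dominates at least $3^{|IJ|-2}$ triplets, of which at most $n^22^{|IJ|}$ are elementary.
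\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the known obstacles to reasoning with conditional independences are absent from sparse random inputs. With high probability, Pearl's properties are complete up to about $2^{2n/3}$ elementary triplets, and some finite set of rules is complete up to $2^{\alpha n}$ for every $\alpha<1$. The rules and the table in Theorem \ref{the:exact}(i) exist for each $s$, but undecidability prevents computing those for $\cl_p$ uniformly in $s$. Our probabilistic statements concern uniformly random inputs, whereas elicited independences are usually structured. Theorem \ref{the:split} and Lemma \ref{lem:blocks} apply to those too. For instance, they give a sufficient condition for the union of two probabilistic independence models to be probabilistic.

Three gaps remain. First, we have only placed the threshold of $\cl_+$ between $\lambda=\sqrt n$ and $\lambda=\sqrt{2n}$. Second, we have shown that the threshold of $\cl_1$ is polynomial in $1/n$, but we have not found its exponent. Third, we do not know whether the threshold of $\cl_p$ is polynomial as well. If it is, then the semigraphoid properties may be almost complete over a much wider range than Theorem \ref{the:almost} guarantees.

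\begin{thebibliography}{99}

\bibitem{AL} M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. \emph{Journal of Physics A}, 21:3801--3813, 1988.

\bibitem{Baioletti} M. Baioletti, G. Busanello, and B. Vantaggi. Conditional independence structure and its closure: Inferential rules and algorithms. \emph{International Journal of Approximate Reasoning}, 50:1097--1114, 2009.

\bibitem{BB} J. Balogh and B. Bollob\'as. Bootstrap percolation on the hypercube. \emph{Probability Theory and Related Fields}, 134:624--648, 2006.

\bibitem{BK} T. Boege and T. Kahle. Construction methods for gaussoids. arXiv:1902.11260, 2019.

\bibitem{KY} L. K\"uhne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

\bibitem{Li} C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461, 2022.

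\bibitem{Matus92} F. Mat\'u\v s. Ascending and descending conditional independence relations. In \emph{Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes}, volume B, pages 189--200, 1992.

\bibitem{Matus02} F. Mat\'u\v s. Lengths of semigraphoid inferences. \emph{Annals of Mathematics and Artificial Intelligence}, 35:287--294, 2002.

\bibitem{Pearl} J. Pearl. \emph{Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference}. Morgan Kaufmann, 1988.

\bibitem{Pena} J. M. Pe\~na. Representing independence models with elementary triplets. arXiv:1612.01095, 2016.

\bibitem{Studeny92} M. Studen\'y. Conditional independence relations have no finite complete characterization. In \emph{Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes}, volume B, pages 377--396, 1992.

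\bibitem{Studeny94} M. Studen\'y. Semigraphoids are two-antecedental approximations of stochastic conditional independence models. In \emph{Proceedings of the 10th Conference on Uncertainty in Artificial Intelligence}, 1994. arXiv:1302.6847.

\end{thebibliography}

\end{document}
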